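\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\def\u{\mathbf{u}}
\def\d{\mathbf{d}}
\def\B{\mathbf{B}}
\def\C{\mathbf{C}}
\def\H{\mathbf{H}}
\def\K{\mathbf{K}}
\def\L{\mathbf{L}}
\def\M{\mathbf{M}}
\def\R{\mathbf{R}}
\def\S{\mathbf{S}}
\def\hK{\hat{\mathbf{K}}}
\def\bK{\bar{\mathbf{K}}}
\def\hG{\hat{G}}
\def\bG{\bar{G}}
\def\hg{\hat{g}}
\def\bg{\bar{g}}
\def\cP{\mathcal{P}}
\def\cF{\mathcal{F}}
\def\cK{\mathcal{K}}
\def\cU{\mathcal{U}}
\def\bR{\mathbb{R}}
\def\E{\mathrm{E}}
\def\Cov{\mathrm{Cov}}
\def\LQ{\mathrm{LQ}}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\begin{document}

\title{A Short Proof of the Explicit Solution for Constrained Scalar-State Stochastic Linear-Quadratic Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
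\maketitle

\begin{abstract}
Wu, Gao, Li and Shi solved the discrete-time linear-quadratic control problem with a scalar state, multiplicative noise and constraints $\H_t\u_t\le\d_t|x_t|$. Their policy is a two-piece linear feedback computed from two coupled Riccati equations. We derive it from one scaling identity and the tower property, without convexity, derivatives or the dynamic programming principle. For positive semidefinite costs and nonempty constraint sets, the argument gives the optimal value, and it gives an optimal policy whenever the minima defining the gains are attained. The original statement presupposes this attainment and also asserts that the Riccati solutions are strictly positive. Both can fail in degenerate cases. Under the original hypotheses, we give a necessary and sufficient condition for positivity and show that it implies attainment. For time-invariant problems with i.i.d.\ square-integrable coefficients, a positive definite cost and bounded Riccati iterates, the same identity yields the stationary optimal policy and its mean-square stability.
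\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{his} paper revisits the linear-quadratic (LQ) control of a scalar state with random coefficients, when the control must obey linear inequalities that scale with the size of the state. Dynamic mean-variance portfolio selection without short selling is the leading application. The main theorem of Wu, Gao, Li and Shi \cite[Theorem~2]{WGLS} states that the optimal control is linear on each half-line, and that two coupled backward recursions determine both gains and the optimal cost.\footnote{All statements and numbers quoted from \cite{WGLS} refer to its arXiv version of September 2017.}

Solutions of this shape were first found under cone constraints. Hu and Zhou \cite{HZ} obtain them in continuous time from two extended stochastic Riccati equations. Czichowsky and Schweizer \cite{CS} use the conic structure of the Markowitz problem to split its value process into two opportunity processes, and then apply the martingale optimality principle. Cui et al.\ \cite{CLL} treat discrete-time markets with independent returns. Homogeneity is also a classical tool in dynamic programming (see, e.g., \cite{Stokey,RDK}).

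The proof in \cite{WGLS} has three stages. It establishes convexity by differentiating twice under a conditional expectation. It next proves a state separation theorem in three cases, by matching first-order optimality conditions. It finally identifies the value function by induction in the Bellman equation. The continuous-time sequel \cite{WGLL} proves state separation by matching Karush--Kuhn--Tucker (KKT) systems. Rodriguez-Gil and Uribe \cite{RU} combine homogeneity with KKT conditions in a deterministic problem with a scalar input. The shortest related argument that we know is that of Gao et al.\ \cite[Proposition~1]{GJSC}, for cone constraints and a purely terminal cost. They invoke the Bellman equation and, by induction and separately for each sign of the state, rescale the control inside it.

We use the same rescaling, together with the standard verification idea behind the martingale optimality principle, and claim neither as new. Our contributions are the following. First, we write the rescaling as a single identity between random variables, valid along every feasible trajectory. For positive semidefinite costs and nonempty constraint sets, it makes a list of $T+1$ numbers nondecreasing, the first being the claimed optimal value and the last the actual cost. The value formula follows, as does the optimality of the policy of \cite{WGLS} whenever its gains exist. The convexity lemma and the optimality conditions of \cite{WGLS} drop out. So do the value function and the Bellman principle of \cite{WGLS,GJSC}, which for a general filtration would need a justification of their own.

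Second, we settle two points left unproved in \cite{WGLS}: that the gains exist, and that the Riccati solutions are strictly positive. Neither is always true under the hypotheses of \cite{WGLS}. Under those hypotheses we determine exactly when positivity holds, and show that the gains then exist. Thus the full statement of \cite[Theorem~2]{WGLS} is proved in every instance in which it is true. Third, we recover the infinite-horizon result \cite[Theorem~3]{WGLS}, which assumes i.i.d.\ coefficients, a positive definite cost and bounded Riccati iterates.

Section~\ref{se_form} sets up the two problems. Sections~\ref{se_finite} and~\ref{se_inf} solve them, with the short proof occupying Sections~\ref{sse_sep} and~\ref{sse_sol}. Section~\ref{se_ex} exhibits the degenerate cases, and Section~\ref{se_con} concludes.

\textit{Notations.} We write $x^{\pm}=\max\{\pm x,0\}$, a prime for transposition, $\E_t$ and $\Cov_t$ for expectation and covariance given $\cF_t$, and $v(\cP)$ for the infimum of a problem $(\cP)$. Relations between random variables hold almost surely. Expectations of nonnegative variables take values in $[0,\infty]$, and $0\cdot\infty=0$. The tower property and the rule $\E_t[\xi Z]=\xi\E_t[Z]$ then hold for all $Z\ge0$ and all $\cF_t$-measurable $\xi\ge0$.

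\section{Problem Formulations}\label{se_form}

\subsection{Problem with Finite Time Horizon}

Starting from a given $x_0\in\bR$, the state follows
\begin{align}
x_{t+1}=A_tx_t+\B_t\u_t,\qquad t=0,\dots,T-1. \label{dyn}
\end{align}
The coefficients $A_t\in\bR$ and $\B_t\in\bR^{1\times n}$ are random, with arbitrary dependence over time. The $\sigma$-algebra $\cF_t$ is generated by $(A_k,\B_k)$, $k<t$, so $\cF_0$ is trivial. A control is feasible if each $\u_t$ belongs to $\cU_t(x_t)$, where
\begin{align*}
\cU_t(x)=\{\u \mid \u\text{ is $\cF_t$-measurable},\ \H_t\u\le\d_t|x|\}
\end{align*}
with deterministic $\H_t\in\bR^{m\times n}$ and $\d_t\in\bR^m$. The stage cost is
\begin{align*}
c_t(\u,x)=\begin{pmatrix}\u\\x\end{pmatrix}'\C_t\begin{pmatrix}\u\\x\end{pmatrix},\qquad
\C_t=\begin{pmatrix}\R_t&\S_t\\ \S_t'&q_t\end{pmatrix},
\end{align*}
with deterministic $\C_t$. For a constant terminal weight $q_T$, the problem is
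\begin{align*}
(\cP_{\LQ}^T)\qquad \text{minimize }\ \E\Big[\sum_{t=0}^{T-1}c_t(\u_t,x_t)+q_Tx_T^2\Big]\ \text{ over feasible controls.}
\end{align*}

\begin{assumption}\label{as1}
$q_T\ge0$ and, for all $t<T$, $\C_t\succeq0$ and $\cK_t:=\{\K\in\bR^n\mid\H_t\K\le\d_t\}\neq\emptyset$.
\end{assumption}

\begin{assumption}\label{as2}
$\E_t[A_t^2+\|\B_t\|^2]<\infty$ and $\Cov_t[\B_t]\succ0$ for all $t<T$.
\end{assumption}

Together these are the hypotheses of \cite{WGLS}, where $\cK_t\neq\emptyset$ is implicit in minimizing over $\cK_t$. We do not need Assumption~\ref{as2} until Section~\ref{sse_pos}.

\subsection{Problem with Infinite Time Horizon}

Problem $(\cP_{\LQ}^{\infty})$ is to minimize $\E[\sum_{t\ge0}c(\u_t,x_t)]$ under the same dynamics and constraints, with data $\C$, $\H$, $\d$, and hence $c$ and $\cK$, independent of time.

\begin{assumption}\label{as3}
The pairs $(A_t,\B_t)$ are i.i.d.\ and square integrable, $\C\succ0$, and $\cK\ne\emptyset$.
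\end{assumption}

\section{Solution Scheme for Problem $(\cP_{\LQ}^T)$}\label{se_finite}

\subsection{State Separation Theorem}\label{sse_sep}

Let $\phi(x,y,z)=y(x^+)^2+z(x^-)^2$. For $\cF_t$-measurable $(\u,x)$ and $\cF_{t+1}$-measurable $y,z\in[0,\infty]$, the three auxiliary functions of \cite{WGLS} can be written as
\begin{gather}
g_t(\u,x,y,z)=\E_t\big[c_t(\u,x)+\phi(A_tx+\B_t\u,y,z)\big], \label{g}\\
\hg_t(\K,y,z)=g_t(\K,1,y,z),\qquad \bg_t(\K,y,z)=g_t(\K,-1,y,z).\notag
\end{gather}
We omit $y,z$ while they are fixed. Two pairs $(\u,x)$ that agree on an event of $\cF_t$ give the same value of $g_t$ on that event.

A \emph{gain} at time $t$ is an $\cF_t$-measurable random vector with values in $\cK_t$. Put
\begin{align*}
\hG=\inf_{\K}\hg_t(\K),\qquad \bG=\inf_{\K}\bg_t(\K).
\end{align*}
These are essential infima over all gains, and a \emph{minimizer} is a gain attaining one of them.\footnote{In \cite{WGLS}, $g_t$ is treated as real valued and is minimized at each sample point. The two readings then agree. Computed from a regular conditional law, $\hg_t$ and $\bg_t$ are finite and convex, hence continuous, in $\K$. Their pointwise infima are therefore infima over countably many constant gains, and are lower bounds for every gain.} Recall that every family of $[0,\infty]$-valued random variables has an essential infimum, that is, a greatest almost sure lower bound, and that it is the pointwise infimum of a countable subfamily \cite[Appendix~A.5]{FS}. In particular, for every $\cF_t$-measurable $\delta>0$ there are gains $\K,\L$ with
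\begin{align}
\hg_t(\K)\le\hG+\delta,\qquad \bg_t(\L)\le\bG+\delta. \label{near}
\end{align}
Indeed, at each sample point one takes the first member of the countable subfamily that meets the bound.

\begin{theorem}\label{thm_sep}
Let Assumption~\ref{as1} hold and let $x$ be $\cF_t$-measurable. For all gains $\K,\L$, the control $\K x^++\L x^-$ belongs to $\cU_t(x)$ and
\begin{align}
g_t(\K x^++\L x^-,x)=\hg_t(\K)(x^+)^2+\bg_t(\L)(x^-)^2. \label{id}
\end{align}
Moreover, every $\u\in\cU_t(x)$ satisfies
\begin{align}
g_t(\u,x)\ge\phi(x,\hG,\bG), \label{lb}
\end{align}
with equality for $\u=\hK x^++\bK x^-$ whenever $\hK$ and $\bK$ are minimizers of $\hg_t$ and $\bg_t$.
\end{theorem}

\begin{IEEEproof}
Feasibility follows from $x^++x^-=|x|$. In
\begin{align*}
(\K x^++\L x^-,\,x)=x^+(\K,1)+x^-(\L,-1),
\end{align*}
at most one term on the right is nonzero at each sample point. Multiplying $(\u,x)$ by $r\ge0$ multiplies the integrand of \eqref{g} by $r^2$. Taking $(x^\pm)^2$ out of $\E_t$ gives \eqref{id}, and with it the equality case.

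Given $\u\in\cU_t(x)$, define a gain by $\K=\u/|x|$ on $\{x\ne0\}$ and by a fixed element of $\cK_t$ elsewhere. On $\{x\neq0\}$ we have $\u=\K x^++\K x^-$, so \eqref{id} implies \eqref{lb}. On $\{x=0\}$ the right side of \eqref{lb} is zero.
\end{IEEEproof}

\subsection{Explicit Solution for Problem $(\cP_{\LQ}^T)$}\label{sse_sol}

The extended Riccati equations of \cite{WGLS} are $\hG_T=\bG_T=q_T$ and
\begin{align}
\hG_t=\inf_{\K}\hg_t(\K,\hG_{t+1},\bG_{t+1}),\qquad
\bG_t=\inf_{\K}\bg_t(\K,\hG_{t+1},\bG_{t+1}). \label{ric}
\end{align}

\begin{theorem}\label{thm_main}
Under Assumption~\ref{as1},
\begin{align*}
v(\cP_{\LQ}^T)=\hG_0(x_0^+)^2+\bG_0(x_0^-)^2 .
\end{align*}
If $\hK_t^*$ and $\bK_t^*$ are minimizers in \eqref{ric} for $t=0,\dots,T-1$, then the following policy is optimal:\footnote{The sign for $x_t<0$ is that of \cite[Theorem~2]{WGLS}. The minus sign is missing from the statements of Theorems~1 and~3 there.}
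\begin{align}
\u_t^*=\hK_t^*x_t^++\bK_t^*x_t^-=
\begin{cases}\hK_t^*x_t&\text{if }x_t\ge0,\\ -\bK_t^*x_t&\text{if }x_t<0.\end{cases} \label{pol}
\end{align}
\end{theorem}

\begin{IEEEproof}
For a feasible control, put
\begin{align}
W_t=\E\Big[\sum_{k<t}c_k(\u_k,x_k)+\phi(x_t,\hG_t,\bG_t)\Big]. \label{W}
\end{align}
Then $W_0$ is the claimed value and $W_T$ is the cost of the control. By the tower property and \eqref{lb},
\begin{align*}
W_{t+1}=\E\Big[\sum_{k<t}c_k(\u_k,x_k)+g_t(\u_t,x_t,\hG_{t+1},\bG_{t+1})\Big]\ge W_t,
\end{align*}
with equality under \eqref{pol}. Hence every feasible control costs at least $W_0$, and \eqref{pol} costs exactly $W_0$.

If minimizers are not available, fix $\epsilon>0$ and use $\u_t=\K x_t^++\L x_t^-$ successively, with the gains of \eqref{near} for $\delta=\epsilon/(1+x_t^2)$. Then \eqref{id} gives $W_{t+1}\le W_t+\epsilon$, so the infimum is still $W_0$.
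\end{IEEEproof}

This completes the proof of the explicit solution. Nothing was subtracted, so no integrability condition was needed.

\subsection{Existence of the Gains and Positivity}\label{sse_pos}

We turn to the two points that \cite{WGLS} does not prove. The next lemma adapts the usual proof of the Hilbert space projection theorem. Its matrix $\M$ is a truncated form of the one in \cite[Lemma~1]{WGLS}, and the convexity observation in its proof also appears in \cite[Section~3]{RU}.

\begin{lemma}\label{lem}
Let Assumptions~\ref{as1} and~\ref{as2} hold, and suppose that $\R_t\succ0$ or that $y,z>0$. Then $\hg_t$ and $\bg_t$ have minimizers. Moreover, two controls in $\cU_t(x)$ that give equality in \eqref{lb} agree wherever $\phi(x,\hG,\bG)<\infty$.
\end{lemma}

\begin{IEEEproof}
Put $\kappa=\min\{y,z,1\}$ and $\M=\R_t+\E_t[\kappa\B_t'\B_t]$. We have $\M\succ0$. This is clear if $\R_t\succ0$. If $\kappa>0$, it holds because $j\M\succeq\E_t[\mathbf{1}_{\{\kappa\ge1/j\}}\B_t'\B_t]$, and the right side tends to $\E_t[\B_t'\B_t]\succ0$ as $j\to\infty$.

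The function $\phi(\xi,y,z)$ is the sum of $\kappa\xi^2$ and $\phi(\xi,y-\kappa,z-\kappa)$, which is convex in $\xi$. Apply the parallelogram law to $c_t$ and $\kappa\xi^2$, and then \eqref{lb} to the feasible midpoint of $\u,\tilde\u\in\cU_t(x)$. This gives
\begin{align}
g_t(\u,x)+g_t(\tilde\u,x)\ge2\phi(x,\hG,\bG)+\tfrac12(\u-\tilde\u)'\M(\u-\tilde\u), \label{par}
\end{align}
and the uniqueness claim follows.

By \eqref{near}, choose gains with $\hg_t(\K^j)\le\hG+1/j$, all equal to one fixed element of $\cK_t$ on $\{\hG=\infty\}$. With $x=1$, \eqref{par} yields $(\K^i-\K^j)'\M(\K^i-\K^j)\le2/i+2/j$. Thus $\K^j$ converges almost surely, and its limit $\hK$ is a gain because $\cK_t$ is closed. The integrand of \eqref{g} is lower semicontinuous in $\u$, so the conditional Fatou lemma gives $\hg_t(\hK)\le\hG$. Taking $x=-1$ treats $\bg_t$.
\end{IEEEproof}

\begin{proposition}\label{prop}
Let Assumptions~\ref{as1} and~\ref{as2} hold. Put $w_t=1$ for $t<T-1$ and $w_{T-1}=q_T$. Then $\hG_t>0$ and $\bG_t>0$ for all $t<T$ if and only if
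\begin{align}
c_t(\K,s)+w_t\E_t\big[(sA_t+\B_t\K)^2\big]>0
\quad\text{for all $t<T$, all gains $\K$ and $s=\pm1$.} \label{N}
\end{align}
In that case all minimizers in \eqref{ric} exist, so \eqref{pol} is optimal. It is the only optimal control if, in addition, $v(\cP_{\LQ}^T)<\infty$ and either $q_T>0$ or $\R_{T-1}\succ0$.
\end{proposition}

\begin{IEEEproof}
Wherever the left side of \eqref{N} vanishes, the stage cost is zero, and either the next state is zero or $t=T-1$ and $q_T=0$. Hence $g_t(\K,s,\hG_{t+1},\bG_{t+1})$ vanishes there too, and \eqref{N} is necessary.

Assume \eqref{N} and argue backward in $t$. If $\hG_{t+1},\bG_{t+1}>0$, then $\phi(\xi,\hG_{t+1},\bG_{t+1})$ vanishes only at $\xi=0$. So \eqref{N} makes $g_t(\K,\pm1,\hG_{t+1},\bG_{t+1})$ positive for every gain. Inserting the minimizers from Lemma~\ref{lem} gives $\hG_t,\bG_t>0$. This step covers $t=T-1$ when $q_T>0$.

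When $q_T=0$, the objective at time $T-1$ is $c_{T-1}(\K,s)$, the squared norm of an affine function of $\K$. An affine image of the polyhedron $\cK_{T-1}$ is a polyhedron, hence closed, and so has a point of least norm. A constant minimizer therefore exists, and its value is positive by \eqref{N}.

Under the additional conditions, an optimal control has $W_0=\dots=W_T<\infty$. This forces equality in \eqref{lb}, with finite values, at every $t$. Lemma~\ref{lem} then identifies the control with \eqref{pol}.
\end{IEEEproof}

For $q_T>0$, condition \eqref{N} says that a nonzero state can never be sent to zero in one step with certainty and at no cost. The condition holds whenever $\C_t\succ0$ for all $t<T$. It also holds in the mean-variance model of \cite{WGLS}, where $q_T=1$ and $A_t$ is a nonzero constant. There the conditional expectation in \eqref{N} equals $A_t^2$ on $\{\K=\mathbf{0}\}$, and is at least $\K'\Cov_t[\B_t]\K>0$ elsewhere.

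\section{Optimal Solution to Problem $(\cP_{\LQ}^{\infty})$}\label{se_inf}

Let Assumption~\ref{as3} hold, and let $\mu>0$ be the least eigenvalue of $\C$. For constants $\K\in\cK$ and $G=(y,z)\in[0,\infty)^2$, the auxiliary functions are deterministic and independent of $t$. They are continuous in $\K$ by dominated convergence, and are at least $\mu(1+\|\K\|^2)$. Both minima in
\begin{align*}
\Phi(G)=\Big(\min_{\K\in\cK}\hg(\K,y,z),\ \min_{\K\in\cK}\bg(\K,y,z)\Big)
\end{align*}
are therefore attained and are at least $\mu$. By independence, a random gain acts as a constant inside $\E_t$, so these constant minimizers are also minimizers among all gains. Consequently $G^N:=\Phi^N(0,0)$ is the pair $(\hG_0,\bG_0)$ for horizon $N$ and zero terminal weight. Pairs are compared componentwise.

\begin{theorem}\label{thm_inf}
Let Assumption~\ref{as3} hold and suppose that $\{G^N\}$ is bounded. Then $G^N$ increases to a solution $G^*=(\hG^*,\bG^*)\ge(\mu,\mu)$ of $G^*=\Phi(G^*)$. If $\hK^*,\bK^*$ attain the minima in $\Phi(G^*)$, the policy $\u_t^*=\hK^*x_t^++\bK^*x_t^-$ solves $(\cP_{\LQ}^{\infty})$ with cost $\phi(x_0,G^*)$, and its state satisfies $\E[(x_t^*)^2]\to0$.
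\end{theorem}

\begin{IEEEproof}
We follow the usual comparison with finite horizons for nonnegative costs (cf.\ \cite{Bert}). The map $\Phi$ is monotone, so $G^N$ increases to a finite limit $G^*\ge(\mu,\mu)$. Since $c\ge0$, we have $\Phi(\theta G)\ge\theta\Phi(G)$ for $0<\theta<1$. For large $N$, $\theta G^*\le G^N\le G^*$, and hence
\begin{align*}
\theta\Phi(G^*)\le G^{N+1}\le\Phi(G^*).
\end{align*}
Letting $N\to\infty$ and then $\theta\to1$ gives $G^*=\Phi(G^*)$.

By Theorem~\ref{thm_main}, the first $N$ periods of any feasible control cost at least $\phi(x_0,G^N)$. Its total cost is thus at least $\phi(x_0,G^*)$. For the stationary policy, form \eqref{W} with $G^*$ in place of $(\hG_t,\bG_t)$. By \eqref{id} and $G^*=\Phi(G^*)$, this sequence is constant. Therefore, for every $N$,
\begin{align*}
\mu\sum_{t<N}\E[(x_t^*)^2]\le\E\Big[\sum_{t<N}c(\u_t^*,x_t^*)\Big]\le W_N=\phi(x_0,G^*).
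\end{align*}
Letting $N\to\infty$ proves both optimality and stability.
\end{IEEEproof}

\section{Examples}\label{se_ex}

Both examples have $n=1$ and satisfy Assumptions~\ref{as1} and~\ref{as2}. They show that positivity and attainment do not follow from those assumptions alone.

\begin{example}[Positivity can fail]
Let $T=1$, $\C_0=\mathbf{0}$, $q_1=1$ and $\cK_0=\bR$. Let $A_0=B_0$ take the values $\pm1$ with equal probability. Then $\hg_0(K)=(K+1)^2$ and $\bg_0(K)=(K-1)^2$, so $\hG_0=\bG_0=0$. Minimizers exist, and Theorem~\ref{thm_main} still supplies the optimal control $u_0^*=-x_0$.
\end{example}

\begin{example}[An optimal control need not exist]
Let $T=2$, $q_2=0$, $c_1(u,x)=(u+x)^2$ and $\cK_1=[0,\infty)$, so that $\hG_1=1$ and $\bG_1=0$. Let $\C_0=\mathbf{0}$ and $\cK_0=\bR$. Take all coefficients independent, with $A_t$ standard normal and $B_t$ uniform on $\{1,2\}$. Then
\begin{align*}
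\hg_0(K)=\E\big[((A_0+B_0K)^+)^2\big]
\end{align*}
is positive for every $K$ and tends to zero as $K\to-\infty$. From $x_0=1$ the optimal value is $\hG_0=0$, yet every feasible control costs at least $W_1=\hg_0(u_0)>0$.
\end{example}

\section{Conclusion}\label{se_con}

The explicit solution of \cite{WGLS} rests on the scaling identity \eqref{id}. For positive semidefinite costs and nonempty constraint sets, this identity and the tower property give the optimal value and, whenever the gains exist, an optimal policy. Convexity and the covariance hypothesis matter only for the separate questions of attainment, positivity and uniqueness. Under the hypotheses of \cite{WGLS}, condition \eqref{N} is exactly what the positivity claim requires, and it also guarantees that the gains exist.

\end{document}
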